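\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\RN}{\mathit{RN}}
\newcommand{\FastMult}{\mathit{Fast2Mult}}
\newcommand{\FastSum}{\mathit{Fast2Sum}}
\newcommand{\DblMult}{\mathit{DblMult}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\title{Lower Bounds on the Precision Needed\\
to Round Integer Powers Correctly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Kornerup, Lef\`evre and Muller showed that their algorithm LogPower, run
with 64-bit significands, rounds $x^n$ correctly to the nearest
double-precision number for $3\le n\le145$. We give an explicit input, with
$n<2^{63}$ and a result in the normal range, on which it fails. We also show
that no fixed number of extra bits makes it correct in all the IEEE binary
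formats. Finally, we prove a bound that does not depend on the algorithm.
For every constant $c$ there is a fixed, very large $n$ such that, in
infinitely many precisions $p$, some inexact $x^n$ has more than $p+c$
identical bits after the rounding bit. These cases concern the directed
roundings, for which an accuracy of $2p+O(1)$ bits, with a constant
independent of $n$, is therefore insufficient.
\end{abstract}

\section{Introduction}

This paper is about the precision needed to round $x^n$ correctly, where $x$
is a binary floating-point number of precision $p$ and $n$ is a positive
integer. Inputs and results are normal numbers of the target format.
Intermediate operations use a precision $q>p$, a fused multiply-add, and an
exponent range wide enough that they neither underflow nor overflow. We
write $\RN$ for rounding to nearest, ties to even, in precision $q$, and
$\RN_p$ for the same rounding in precision $p$. A \emph{breakpoint} is the
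midpoint of two consecutive precision-$p$ numbers.

Algorithm LogPower of Kornerup, Lef\`evre and Muller~\cite{KLM} approximates
$x^n$ by a sum $h+l$ of two precision-$q$ numbers. Their Theorem~7 says that
$\RN_p(h+l)=\RN_p(x^n)$ when $p=53$, $q=64$ and $3\le n\le145$. Its proof
compares an error bound with the result of a search for the longest chains
of identical bits after the rounding bit. If the significand of $x^n$ is
$1.b_1b_2\ldots$, the rounding bit is $b_p$, and the length of the chain is
the largest $m$ with $b_{p+1}=\cdots=b_{p+m}$. Let $L(n,p)$ be the maximum of
this length over all precision-$p$ numbers $x$ for which $x^n$ does not fit
in $p+1$ bits. The search gave $48\le L(n,53)\le59$ for $3\le n\le 145$. It
was later extended to $n\le733$~\cite{KLLLM}. The authors of~\cite{KLM}
doubted that correct rounding could be \emph{proved} beyond $n=1000$, but
gave no input on which it fails.

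Less is known in arbitrary precision. Upper bounds on the chains of algebraic
functions are given in~\cite{LM,BM}. Under the $abc$ conjecture, Croot, Li
and Zhu~\cite{CLZ} showed that about $2p$ bits suffice for the reciprocal
square root. The usual probabilistic model predicts a longest chain of about
$p$ bits. Brisebarre, Hanrot and Robert~\cite{BHR} justified that model for
chains whose length is a fraction of $p$; see~\cite{BHMZ} for a survey. For
powers and large $p$, the obvious input $1+2^{1-p}$ gives
$L(n,p)\ge p-2\log_2n-O(1)$. We know of no earlier proof that, with $n$
independent of $p$, chains can exceed $p$ by an arbitrarily large amount.

We prove three unconditional results.
\begin{itemize}
\item With $p=53$ and $q=64$, LogPower misrounds an explicit power of
$1-2^{-53}$ (Theorem~\ref{thm-example}). So Theorem~7 of~\cite{KLM} does not
extend to all exponents.
\item If $q\ge64$ and $p<q\le4p/3-6$, LogPower can round all normal results
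to nearest only if $q-p>\frac23\log_2|e_{\min}|-4$, where $2^{e_{\min}}$ is
the smallest normal target number (Theorem~\ref{thm-guard}).
\item For each $n$ in an explicit infinite sequence,
\[
L(n,p)\ge p+2\log_2\log_2n-6
\]
for all $p$ in an infinite arithmetic progression
(Theorem~\ref{thm-chains}). These powers are close to floating-point numbers
rather than to breakpoints, so they are hard cases for the directed
roundings.
\end{itemize}

\section{The algorithms}

We recall the algorithms of~\cite{KLM}. $\FastMult(a,b)$ returns $\RN(ab)$
and the exact remainder $ab-\RN(ab)$. $\FastSum(a,b)$, for $|a|\ge|b|$, does
the same for $a+b$.

\begin{algorithm}[DblMult($a_h,a_l,b_h,b_l$)]
\[
\begin{array}{lll}
r&:=&\RN(a_lb_h);\\
s&:=&\RN(a_hb_l+r);\\
(c,d)&:=&\FastMult(a_h,b_h);\\
(c',v)&:=&\FastSum(c,s);\\
w&:=&\RN(d+v);\\
\multicolumn{3}{l}{\mbox{\bf return }\FastSum(c',w);}
\end{array}
\]
\end{algorithm}

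\begin{algorithm}[LogPower($x,n$)]
Let $(h_0,l_0)=(x,0)$ and
\[
(h_{k+1},l_{k+1})=\DblMult(h_k,l_k,h_k,l_k).
\]
Start from $(h,l)=(1,0)$. For each $k$, in increasing order, such that $2^k$
occurs in the binary expansion of $n$, replace $(h,l)$ by
$\DblMult(h,l,h_k,l_k)$. Return $(h,l)$.
\end{algorithm}

Put $u=2^{-q}$. We use one result about these algorithms.

\begin{theorem}[Theorem 3 of~\cite{KLM}]\label{thm-klm}
If $|a_l|\le u|a_h|$ and $|b_l|\le u|b_h|$, the sum of the two outputs of
DblMult approximates $(a_h+a_l)(b_h+b_l)$ with relative error at most
$6u^2+16u^3+17u^4+11u^5+5u^6+u^7$.
\end{theorem}

Every pair met in LogPower satisfies this hypothesis. For $q\ge64$, each call
to DblMult therefore changes the logarithm of the exact product by at most
$7u^2$.

In a squaring we always have $s=2r$. Indeed $(h_kl_k+r)/2$ lies between
$h_kl_k$ and its rounded value $r$, so it also rounds to $r$.

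\section{Error analysis}

Repeated squaring near $1$ is known to amplify early rounding
errors~\cite[Section 4.3]{BZ}. To exhibit a wrong result we need a lower
bound on the total error, together with its sign. Throughout this section we
assume
\begin{equation}\label{hyp}
q\ge64,\qquad p<q\le\tfrac43p-6,
\end{equation}
which holds for $(p,q)=(53,64)$. We set
\[
\epsilon=2^{-p},\qquad x=1-\epsilon,\qquad \gamma=q-p,\qquad
t_k=2^k\epsilon,\qquad z_k=h_k+l_k .
\]
By~(\ref{hyp}), $u\le\epsilon/2$ and $\epsilon^2\le2^{-9}u^{3/2}$. The
precision-$q$ numbers in $[1/2,1]$ are the multiples of $u$.

Let $\kappa=p-\lfloor(q-1)/2\rfloor$ and $\tau=t_\kappa$. Then $\tau^2=4u$ if
$q$ is even, $\tau^2=2u$ if $q$ is odd, and $\gamma+2\le\kappa\le q/2+1$. We
first follow $\kappa$ squarings exactly. We then show that the later
operations cannot cancel their error.

\subsection{The first squarings}

The trailing bits of $l_k$ are described by the following integers. Let
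$a_1=2^\gamma$, and let $a_{k+1}$ be the integer nearest to
$(a_k+2^{\gamma+k})/2$, with ties to even. Then
\begin{equation}\label{eq-a}
a_k=\begin{cases}
(2^{\gamma+k}+2^{\gamma+1-k})/3&\text{if }1\le k\le\gamma+1,\\
\lceil2^{\gamma+k}/3\rceil&\text{if }k\ge\gamma+1.
\end{cases}
\end{equation}
The first expression is an integer and satisfies the recurrence without
rounding. For the second, put $j=\gamma+k\ge3$. If $j$ is odd, then
$a_k=(2^j+1)/3\equiv3\pmod4$, so there is a tie, which is rounded up to
$(2^{j+1}+2)/3$. If $j$ is even, then $a_k=(2^j+2)/3$, and
$(a_k+2^j)/2=(2^{j+1}+1)/3$ is an integer.

Define
\[
\varphi_k=a_ku-\epsilon,\qquad g_k=1-2^{-k}-\varphi_k,\qquad
P(t)=1-t+\frac{t(t-\epsilon)}2-\frac{t^3}6+\frac{t^2\epsilon}2 .
\]
From~(\ref{eq-a}) we get $a_ku\ge t_k/3$ and $0\le\varphi_k\le t_k/3$. We
also have the identity
\begin{equation}\label{eq-P}
1-t_k+\tfrac12g_kt_k^2=P(t_k)-\tfrac12t_k^2\,(a_ku-t_k/3).
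\end{equation}

\begin{lemma}\label{lem-first}
For $1\le k<\kappa$ we have $(h_k,l_k)=(1-t_k,\ g_kt_k^2/2)$. Moreover
\[
z_\kappa=P(\tau)-\theta u^2,\qquad\theta\in\{1/3,\,2/3\},
\]
and $\theta=2/3$ if $q=64$.
\end{lemma}

\begin{proof}
The first squaring returns $(1-2\epsilon,\epsilon^2)$, and $g_1=1/2$. Suppose
that the formula holds for some $k<\kappa$. Write $t=t_k$, so that
$t^2\le u$, and put $G=g_k-t+\epsilon$. Then $G$ is a multiple of $u$, and
\[
h_kl_k=\tfrac12t^2(G+t\varphi_k).
\]
If $k=1$, then $\varphi_k=0$ and $G=1/2-\epsilon$. If $k\ge2$, then $1/2<G<1$
and $0\le t\varphi_k\le u/3$. In both cases $r=t^2G/2$, hence $s=t^2G$.

Assume first that $t^2\le u/2$. Since $1-2t$ is an even multiple of $u$, we
get $(c,d)=(1-2t,t^2)$. Since $0<s<u/2$, we get $(c',v)=(c,s)$. Therefore
\[
w=2t^2\,\RN\Bigl(\frac{1+G}2\Bigr)
=2t^2\,\RN\Bigl(1-2^{-k-1}+\epsilon-\frac{a_k+2^{\gamma+k}}2\,u\Bigr).
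\]
The argument of $\RN$ lies in $(1/2,1)$, and $1-2^{-k-1}+\epsilon$ is an even
multiple of $u$. So $w=g_{k+1}t_{k+1}^2/2$. If $k+1<\kappa$, then $0<w<u/2$,
the last $\FastSum$ returns $(1-2t,w)$, and the induction continues. If
$k+1=\kappa$, then $q$ is odd and $\tau^2/2=u$. The formula for $z_\kappa$
then follows from~(\ref{eq-a}) and~(\ref{eq-P}).

The remaining case is $t^2=u$, where $q$ is even and $k=\kappa-1$. Now
$h_k^2=1-2t+u$ is a precision-$q$ number. Thus $d=0$, $w=v$, and
\[
z_\kappa=c+s=1-2t+u+uG .
\]
By~(\ref{eq-a}), $a_ku=t/3+\theta u$ with $\theta\in\{1/3,2/3\}$, so
$G=1-\epsilon/t-4t/3+2\epsilon-\theta u$. Substituting $t=\tau/2$ and
$u=\tau^2/4$ gives $z_\kappa=P(\tau)-\theta u^2$. For $q=64$ we have
$a_k=(2^{32}+2)/3$, so $\theta=2/3$.
\end{proof}

\subsection{Error of algorithm LogPower}

\begin{theorem}\label{thm-drift}
Assume~(\ref{hyp}). For $x=1-2^{-p}$ and every $n\ge2^p$, the output of
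LogPower satisfies
\[
\ln\frac{x^n}{h+l}\ \ge\ C\,n\epsilon\,u^{3/2}
\]
with $C=0.3$. If $q=64$, this holds with $C=0.6$.
\end{theorem}

\begin{proof}
Put $\lambda_k=\ln(x^{2^k}/z_k)$. Then
\begin{equation}\label{eq-lambda}
\frac{\lambda_{k+1}}{t_{k+1}}
=\frac{\lambda_k}{t_k}-\frac{\ln(z_{k+1}/z_k^2)}{t_{k+1}} .
\end{equation}

\emph{The first $\kappa$ squarings.} For $k\le\kappa$, the binomial expansion
of $(1-\epsilon)^{2^k}$ alternates, with decreasing terms. Its terms up to
degree $3$ sum to $P(t_k)-t_k\epsilon^2/3$, which is therefore at most
$x^{2^k}$. For $1\le k<\kappa$, Lemma~\ref{lem-first} and~(\ref{eq-P}) give
$z_k\le P(t_k)$. Since $x^{2^k}\ge1/2$ and $\lambda_0=0$, we obtain
\begin{equation}\label{eq-low}
\lambda_k\ge-t_k\epsilon^2\qquad(0\le k<\kappa).
\end{equation}
For $k=\kappa$ we keep the terms up to degree $5$, and get
\[
x^{2^\kappa}-z_\kappa\ \ge\ \theta u^2+\frac{\tau^4}{24}
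-\frac{\tau\epsilon^2}3-\frac{\tau^3\epsilon}4-\frac{\tau^5}{120}.
\]
By~(\ref{hyp}), the three subtracted terms total less than $0.002\,u^2$. Let
$\sigma=\theta+\tau^4/(24u^2)$. Then $\sigma\ge1/2$ for odd $q$, $\sigma\ge1$
for even $q$, and $\sigma=4/3$ for $q=64$. As $x^{2^\kappa}\le1$,
\begin{equation}\label{eq-kappa}
\lambda_\kappa\ge(\sigma-0.002)\,u^2 .
\end{equation}

\emph{The next eight squarings.} Let $\beta_k=4^{k-\kappa}2^{-18}u$. We claim
that
\[
h_k=1-t_k+t_k^2/2,\qquad|l_k|\le\beta_k\qquad(\kappa\le k\le\kappa+8).
\]
For $k=\kappa$, the number $1-\tau+\tau^2/2$ is a multiple of $u$. By
Lemma~\ref{lem-first} it is within $\tau\epsilon\le2^{-18}u$ of $z_\kappa$.
Since $h_\kappa=\RN(z_\kappa)$, the claim holds there.

Suppose that it holds for some $k\le\kappa+7$, and write $t=t_k$ and
$\beta=\beta_k$. We have $t^3\le8^{k-\kappa}2^{-29}u\le\beta\le u/16$, and
\[
h_k^2=(1-2t+2t^2)-t^3+t^4/4 .
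\]
Hence $c=1-2t+2t^2$ and $|d|\le\beta$. Also $|s|\le2\beta$, so
$(c',v)=(c,s)$ and $|w|\le3\beta<u/2$. The output is $(c,w)$, which proves
the claim for $k+1$.

This step makes three errors: at most $2u\beta$ in $s$, at most $3u\beta$ in
$w$, and the omitted term $l_k^2\le u\beta/16$. As $z_k^2>0.99$, we get
$|\ln(z_{k+1}/z_k^2)|\le7u\beta_k$. By~(\ref{eq-lambda}), these eight steps
together change $\lambda_k/t_k$ by less than $7\cdot2^{-11}u^2/\tau$.

\emph{The remaining squarings.} By Theorem~\ref{thm-klm}, all later steps
together change $\lambda_k/t_k$ by at most
\[
\sum_{k\ge\kappa+8}\frac{7u^2}{t_{k+1}}=7\cdot2^{-8}\,\frac{u^2}\tau .
\]
With~(\ref{eq-kappa}), this shows that for every $k\ge\kappa$,
\begin{equation}\label{eq-high}
\lambda_k/t_k\ \ge\ (\sigma-0.033)\,u^2/\tau\ \ge\ C'u^{3/2},
\end{equation}
where $C'=0.33$ in general and $C'=0.65$ for $q=64$.

\emph{The products.} The quantity $\ln(x^n/(h+l))$ is the sum of the
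$\lambda_k$ over the nonzero bits of $n$, up to an error of at most $7u^2$
per bit. The corresponding $t_k$ sum to $n\epsilon$, and those with
$k<\kappa$ sum to less than $\tau$. From~(\ref{eq-low}) and~(\ref{eq-high}),
\[
\ln\frac{x^n}{h+l}\ \ge\
C'u^{3/2}(n\epsilon-\tau)-\tau\epsilon^2-7u^2(1+\log_2n).
\]
Since $n\epsilon\ge1$, we have $1+\log_2n\le(q+1)n\epsilon$. The right-hand
side is thus at least $\bigl(C'-(7q+10)\sqrt u\bigr)\,n\epsilon\,u^{3/2}$, and
$(7q+10)\sqrt u<10^{-6}$ for $q\ge64$.
\end{proof}

\section{Incorrect rounding}

By Theorem~\ref{thm-drift}, LogPower underestimates every large power of
$1-2^{-p}$. It remains to find such a power just above a breakpoint.

\subsection{Double-extended precision}

\begin{theorem}\label{thm-example}
Let $p=53$, $q=64$, and
\[
x=1-2^{-53},\qquad n=5\,672\,581\,914\,521\,551\,464\ <\ 2^{63}.
\]
Then $x^n$ lies in the normal range of double precision, and
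\begin{align*}
\RN_{53}(x^n)&=6\,004\,799\,497\,940\,473\times2^{-961},\\
\RN_{53}(h+l)&=6\,004\,799\,497\,940\,472\times2^{-961}.
\end{align*}
\end{theorem}

\begin{proof}
These two numbers are consecutive normal double-precision numbers. The
breakpoint between them is
\[
\mu=\frac{1-\nu\epsilon}{3\cdot2^{907}},\qquad
\nu=7\,830\,283.25,\quad\epsilon=2^{-53}.
\]
Let
\[
\Lambda=907\ln2+\ln3
=629.78310\,50565\,38505\,33282\,47793\,99488\,67294\ldots
\]
Expanding $\ln(1-\epsilon)$ and $\ln(1-\nu\epsilon)$ shows that
$2^{53}\ln(x^n/\mu)$ is within $10^{-20}$ of the sum of the five terms in
Table~\ref{tab-terms}. Hence
\[
1.61\times10^{-11}<2^{53}\ln(x^n/\mu)<1.62\times10^{-11}.
\]
Since $n\epsilon>629$, Theorem~\ref{thm-drift} gives
\[
2^{53}\ln\frac{x^n}{h+l}>0.6\times629\times2^{-43}>4.2\times10^{-11}.
\]
Thus $h+l<\mu<x^n$. Finally, Theorem~\ref{thm-klm} gives
$|\lambda_k|\le7u^2(2^k-1)$, and therefore
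$\ln(x^n/(h+l))\le7nu^2<2^{-62}$. So $h+l$ and $x^n$ round to the two
neighbours of $\mu$.
\end{proof}

\begin{table}[ht]
\[
\begin{array}{|l|r|}
\hline
\mbox{term}&\mbox{value}\\
\hline\hline
2^{53}\Lambda-n+\nu&314.888\,148\,954\,863\,369\\ \hline
-n\epsilon/2&-314.891\,552\,528\,703\,903\\ \hline
-n\epsilon^2/3&-0.000\,000\,000\,000\,023\\ \hline
\nu^2\epsilon/2&0.003\,403\,573\,854\,712\\ \hline
\nu^3\epsilon^2/3&0.000\,000\,000\,001\,973\\ \hline
\end{array}
\]
\caption{The terms of $2^{53}\ln(x^n/\mu)$, each within $10^{-15}$.}
\label{tab-terms}
\end{table}

This power has only $35$ zeros after the rounding bit, far fewer than the
worst cases listed in~\cite{KLM}. The failure comes from the error made in
the first $22$ squarings, which the rest of the algorithm multiplies by
about $2^{40}$.

\subsection{Other formats}

In a general format we cannot search for an example. We use a classical
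device for lattice points near a curve (see~\cite{Hux}), which is to work
where the slope is almost an integer. Just below a power of $2$, increasing
$n$ by one lowers $(1-2^{-p})^n$ by almost exactly one unit in the last
place.

\begin{theorem}\label{thm-guard}
Let the smallest normal number of the target format be $2^{e_{\min}}$, with
$e_{\min}<0$. Assume that $q\ge64$, that $p<q\le4p/3-6$, and that
\[
q-p\ \le\ \tfrac23\log_2|e_{\min}|-4 .
\]
Then for $x=1-2^{-p}$ there is an $n$ such that $x^n$ lies in the normal
range and the output of LogPower satisfies $\RN_p(h+l)<\RN_p(x^n)$.
\end{theorem}

\begin{proof}
Let $N=2^p$ and $e=\lceil40\cdot2^{3(q-p)/2}\rceil$. The hypothesis gives
$e+1\le|e_{\min}|$. Let $n_0$ be the least integer with $x^{n_0}<2^{-e}$, and
put
\[
Y_j=2^{e+p}x^{n_0+j},\qquad 0\le j\le J=\lceil3\sqrt N\rceil .
\]
Then $N-1\le Y_0<N$ and $Y_{j+1}=Y_j-Y_j/N$. By induction,
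\[
j/2<N-Y_j\le j+1 ,
\]
and in particular $N/2+1<Y_j<N$. So these powers are in the normal range. On
this scale, the precision-$p$ numbers are the integers and the breakpoints
are the half-integers.

The sequence $Y_j+j$ has increments $(N-Y_j)/N$. They are positive and at
most $J/N\le4/\sqrt N$, and their sum is at least $J(J-1)/(4N)>1$. The
sequence therefore crosses a half-integer. Hence there are an index $j$ and a
half-integer $\mu>N/2$ with
\[
\mu<Y_j\le\mu+4/\sqrt N,\qquad\mbox{so that}\qquad
0<\ln(Y_j/\mu)\le8N^{-3/2}.
\]
Take $n=n_0+j$. From $x^n<2^{-e}$ we get $n\epsilon\ge0.69\,e\ge1$.
Theorem~\ref{thm-drift} now gives
\[
\ln\frac{x^n}{h+l}\ \ge\ 0.3\times0.69\times40\,N^{-3/2}\ >\ 8N^{-3/2}.
\]
The breakpoint $\mu\,2^{-e-p}$ thus lies strictly between $h+l$ and $x^n$.
\end{proof}

The IEEE binary interchange format of width $k\ge128$ has
$\mathrm{round}(4\log_2k)-13$ exponent bits~\cite{IEEE}, so
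$\log_2|e_{\min}|=4\log_2p-O(1)$. In these formats, for large $p$, LogPower
fails whenever
\[
1\le q-p\le\tfrac83\log_2p-O(1).
\]
No fixed number of extra bits works for all of them.

\section{Long chains of identical bits}

We now leave LogPower and study the function $x^n$ itself, with $n$ fixed and
$p$ growing. Only significands matter here. Let $y>0$ be a precision-$p$
number and let $m\ge1$ be an integer. If
\begin{equation}\label{eq-chain}
x^n=y(1+\delta),\qquad0<|\delta|<2^{-p-m-1},
\end{equation}
then the significand of $x^n$ is at a nonzero distance less than $2^{-p-m}$
from a multiple of $2^{1-p}$. Hence $L(n,p)\ge m$. So we look for integers
$X,Y<2^p$ such that $X^n$ is very close to $Y$ times a power of $2$.

We borrow two ideas from number theory. Polynomial identities that produce
near coincidences between powers were used for $x^3-y^2$ by Birch, Chowla,
Hall and Schinzel~\cite{BCHS} and by Danilov~\cite{Dan}. Choosing $k$ so that
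$2^k-1$ is divisible by a high power is a standard source of $abc$
examples~\cite{GT}.

A first-order version shows how they combine. Let $n\ge4$ be even, and take a
large $k$ with $2^k\equiv1\pmod{(n-1)^n}$. The numbers
\[
X=\frac{n2^k-1}{n-1},\qquad Y=\frac{(n/2)^n(2^k-1)}{(n-1)^n}
\]
are integers below $2^{k+1}$. They satisfy $X^n=2^{k(n-1)+n}\,Y(1+\delta)$
with $0<\delta<2^{-2k-1}$. Hence $L(n,p)\ge p-2$ for $p=k+1$. The division by
$n-1$ has shortened $X$ without changing $\delta$. To go beyond $p$, we use a
second-order identity from which a larger factor can be removed.

\subsection{A polynomial identity}

For $n\ge3$, define
\begin{align*}
A(T)&=(n-2)T^2+6T-6,\\
B(T)&=(n-2)^2T^2+6n(n-2)T+6n(2n-1).
\end{align*}

\begin{lemma}\label{lem-identity}
For $T\ge1$ we have $A(T)^n=(n-2)^{n-2}\,T^{2n-2}B(T)\,(1+\delta)$, where
\[
0<-\delta\le\frac{18n(n-1)(2n-1)}{(n-2)^3\,T^4}.
\]
\end{lemma}

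\begin{proof}
Expanding the left-hand side shows that
\[
nTA'B-TAB'-(2n-2)AB=72n(n-1)(2n-1).
\]
So $F=A^n/(T^{2n-2}B)$ has logarithmic derivative $72n(n-1)(2n-1)/(TAB)$. For
$T\ge1$ we have $TAB\ge(n-2)^3T^5$, and $F(T)\to(n-2)^{n-2}$ as $T\to\infty$.
Integrating from $T$ to $\infty$ shows that $-\ln(1+\delta)$ is positive and
at most the stated bound. The same then holds for $-\delta$.
\end{proof}

\subsection{Removing a large factor}

We take $T=2^k$. To divide $A(T)$ by an odd number $D$, we must also be able
to divide $B(T)$ by $D^n$. The next lemma provides such a $D$ with $D/n$
arbitrarily large.

\begin{lemma}\label{lem-divide}
Let $j\ge2$, and put
\[
i=10\cdot11^{j-1},\qquad n=2^i,\qquad K=11^j,\qquad M=2n-1,\qquad D=KM .
\]
For all $k$ in an infinite arithmetic progression, $D$ divides $A(2^k)$ and
$D^n$ divides $B(2^k)$.
\end{lemma}

\begin{proof}
By Euler's theorem, $n\equiv1\pmod K$. We also have $i\equiv2\pmod4$. So the
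odd number $M=2^{i+1}-1$ is congruent to $1$, $2$ and $1$ modulo $3$, $5$ and
$11$ respectively. In particular, $M$ is prime to $K$.

\emph{The factor $M$.} Since $2n\equiv1\pmod M$,
\[
2A(T)\equiv-3(T-2)^2,\qquad4B(T)\equiv9T(T-2)\pmod M .
\]
Thus $B(2)\equiv0$, and $4B'(2)\equiv18$ is invertible modulo $M$. By Hensel
lifting, $B$ has a root $\rho$ modulo $M^n$ with $\rho\equiv2\pmod M$.

Every prime $\ell$ dividing $M$ is odd. Hence the $\ell$-adic valuation of
$(1+M)^a-1$ equals that of $aM$, for every $a\ge1$. It follows that
$1+M=2^{i+1}$ has order $M^{n-1}$ modulo $M^n$. Its powers are therefore all
the residues congruent to $1$ modulo $M$, and $\rho/2$ is one of them. So
$2^k\equiv\rho\pmod{M^n}$ for all $k$ in some class modulo $(i+1)M^{n-1}$.
For these $k$, $M^n$ divides $B(2^k)$ and $M$ divides $A(2^k)$.

\emph{The factor $K$.} Modulo $11$ we have $B(T)\equiv T^2-6T+6$, which has
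the simple root $8$. It lifts to a root modulo $K^n$ that is prime to $11$.
The number $2$ is a primitive root modulo $11$, and
$2^{10}\not\equiv1\pmod{121}$, so $2$ is a primitive root modulo every power
of $11$. Thus $K^n$ divides $B(2^k)$ for all $k$ in some class modulo
$10\cdot11^{jn-1}$. For these $k$, $K$ also divides $A(2^k)$, because
$n-2\equiv-1\pmod K$ and
\[
B(T)-(n-2)A(T)=6(n-1)\bigl((n-2)T+2n+2\bigr).
\]

\emph{Compatibility.} Since $110$ divides $i$, the number $i+1$ is prime to
$110$. So is $M$. The two moduli imposed on $k$ are therefore coprime, and
the Chinese remainder theorem completes the proof.
\end{proof}

\subsection{Length of the chains}

\begin{theorem}\label{thm-chains}
Let $j\ge2$, $i=10\cdot11^{j-1}$ and $n=2^i$. For every $p$ in an infinite
arithmetic progression depending on $n$, there are precision-$p$ numbers
$x\in[1,2)$ and $y$ such that
\[
0<1-\frac{x^n}y<\frac{16}{i^2}\,2^{-2p}.
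\]
For these $p$, we have $L(n,p)\ge p+2\log_2\log_2n-6$.
\end{theorem}

\begin{proof}
Take $k$ large in the progression of Lemma~\ref{lem-divide}, and put
\[
T=2^k,\qquad X=\frac{A(T)}{2D},\qquad Y=\frac{(n-2)^{n-2}B(T)}{2D^n}.
\]
These are integers, since $A(T)$ and $B(T)$ are even and $D$ is odd. By
Lemma~\ref{lem-identity},
\[
X^n=2^{(2k-1)(n-1)}\,Y\,(1+\delta),\qquad\delta<0 .
\]
Define $p$ by $2^{p-1}\le X<2^p$. As $k\to\infty$, the ratio $X/4^k$ tends to
$(n-2)/(2D)$ from above. So $p-2k$ is eventually constant, and $p$ runs
through an arithmetic progression.

The ratio $Y/X$ tends to $((n-2)/D)^{n-1}<1/2$, so $Y<2^{p-1}$ for large $k$.
Therefore
\[
x=2^{1-p}X\qquad\mbox{and}\qquad y=2^{(1-p)n+(2k-1)(n-1)}\,Y
\]
are precision-$p$ numbers with $x^n=y(1+\delta)$. Lemma~\ref{lem-identity}
also gives
\[
|\delta|\,X^2\ \le\ \frac9{2K^2}\cdot\frac{n(n-1)}{(n-2)(2n-1)}
\cdot\left(\frac{A(T)}{(n-2)T^2}\right)^2 .
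\]
The middle factor is less than $0.51$, and the last factor tends to $1$. So
$|\delta|X^2<4/K^2$ for large $k$. Since $X\ge2^{p-1}$ and $K>i$, we obtain
$|\delta|<16\cdot2^{-2p}/i^2$. The bound on $L(n,p)$ follows
from~(\ref{eq-chain}) with $m=\lfloor p+2\log_2i-5\rfloor$.
\end{proof}

Given a constant $c$, choose $j$ so that $i^2\ge2^{c+5}$. For that single
exponent $n$, and in infinitely many precisions, there are approximations to
$x^n$ with relative error below $2^{-2p-c}$ on both sides of $y$. Such an
error bound therefore cannot determine a directed rounding, whichever
algorithm provides it. These powers lie in $[1,2^n)$, so they are in the
normal range as soon as the largest exponent of the format is at least $n$.

We add two remarks.
\begin{itemize}
\item For $n$th roots, the same numbers are hard cases for rounding to
nearest. Since $A(T)\equiv2\pmod4$, the integer $X$ is odd, so $x$ is a
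breakpoint in precision $p-1$. The number $y$ fits in precision $p-1$, and
$0<y^{1/n}/x-1<2|\delta|/n$.

\item If the $abc$ conjecture holds, then for fixed $n$ the excess of
$L(n,p)$ over $p$ cannot be raised to a positive multiple of $p$. This is the
argument of~\cite{CLZ}, applied to powers. Write $X^n=2^sY+Z$ with $X<2^p$
odd, $0<Y\le2^{p+1}$ and $Z\ne0$. After dividing by $\gcd(X^n,Y)$, the
conjecture gives $X^n\le C_\eta(2XY|Z|)^{1+\eta}$ for every $\eta>0$. Hence
$|Z|/X^n\ge C'_\eta\,2^{-(2+n\eta)p}$ with $C'_\eta>0$, and
$L(n,p)\le p+o(p)$.
\end{itemize}

\section*{Conclusion}

The correct-rounding theorem of~\cite{KLM} needs a restriction on $n$. In
double-extended precision, LogPower misrounds a power of the predecessor of
$1$ whose exponent fits in a signed 64-bit integer. In the wide IEEE formats,
the number of extra bits it needs grows at least logarithmically with the
precision. Independently of the algorithm, there is no constant $c$ such
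that, for every fixed $n$, an accuracy of $2p+c$ bits settles the directed
roundings of $x^n$ in all large precisions.

Our example is probably far from the smallest exponent at which LogPower
fails, and the values of $n$ and $p$ in Theorem~\ref{thm-chains} are far
beyond practical ones. We have not proved the analogue of that theorem for
$x^n$ rounded to nearest, nor that $L(n,p)-p$ is unbounded for a single $n$.

\end{document}
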